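# Throughput-Competitive Routing over Lossy Links under Adaptive Attack

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sender routes $T$ packets through a directed acyclic network with $m$ edges. For each packet it learns only that the packet arrived, or the edge on which it was lost. Awerbuch, Holmer, Rubens and Kleinberg showed that the loss rate against an adaptive adversary can approach the *sum* of the edge failure rates of any path. This says nothing once the sum reaches 1, which ordinary noise causes on long paths. We replace the sum by a *product*. Fix any path, and assign to its edges any reliabilities, with product $\rho$. Given $T$ and $\varepsilon$, our polynomial-time algorithm delivers in expectation at least $(1-\varepsilon)\rho T-\mathbf E K-O(m\log(mT)/\varepsilon)$ packets. Here $K$ charges for the steps in which an edge of that path would fall below its assigned reliability on some route through it. The adversary may see the route of the current packet. The bound implies the earlier theorem. Under independent link losses it competes with the true throughput of the best path, and its worst-case error is optimal up to a logarithmic factor.**

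## I. Background

A wireless network loses packets for two reasons: its links are noisy, and some of them are attacked. A sender usually cannot tell which of the two caused a given loss, so a routing guarantee should cover both together.

Awerbuch, Holmer, Rubens and Kleinberg [5] considered an adaptive adversary who chooses the failed edges in each step, while the sender learns the first failed edge on its path. Let $BCOST$ be the fraction of packets lost, and let $ACOST(\pi)$ be the average number of failed edges on a path $\pi$. For a layered graph with $m$ edges, depth $H$ and in-degree $\Delta$, their main theorem is

$$\mathbf E\,BCOST\le \mathbf E\,ACOST(\pi)+O\!\left(\Big(\frac{H^2m\log(mT)\log\Delta}{T}\Big)^{1/3}\right).\tag{1}$$

The benchmark $ACOST$ is a union bound. Suppose every path has ten hops and every link independently loses 10% of its packets. Then $\mathbf E\,ACOST=1$, and (1) promises nothing, although an unattacked path delivers $0.9^{10}\approx35\%$ of the traffic. A smaller error term cannot repair this.

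**Our contribution:** We strengthen the benchmark. The feedback is as in [5], the network is acyclic, and $T$ is known. Theorem 6.1 compares the algorithm with any fixed path under any assignment of reliabilities to its edges. It makes no stochastic assumption, and the assignment appears only in the analysis. Assigning reliability 1 to every edge gives (1), with error $O(\sqrt{m\log(mT)/T})$.

The gain is easiest to see when links have unknown independent noise and an adversary, who cannot foresee that noise, jams links as well. Let $\rho(\pi)$ be the product of the reliabilities on $\pi$, and let $\rho^*$ be the largest such product. Let $N(\pi)$ count the pairs (step, edge of $\pi$) in which the adversary stands ready to jam. Then, for every fixed $\pi$,

$$\mathbf E(\text{packets delivered})\ \ge\ (1-\varepsilon)\rho(\pi)T-\rho^*\,\mathbf E N(\pi)-O\!\left(\frac{m\log(mT)}{\varepsilon}\right).$$

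Attacks off $\pi$ are not charged, even if they occur in every step. An attack on $\pi$ is charged $\rho^*$, where (1) charges 1. The last term depends on neither the path length nor the reliabilities.

Sections II and III discuss earlier results and the obstacles to extending them. Section IV explains the idea, Section V gives the model and the algorithm, and Section VI proves the main theorem. Section VII adds automatic tuning, a high-probability bound, a bound for every time interval, and two lower bounds.

## II. Existing Work

*a) Adversarial routing:* The algorithm of [5] builds on that of Awerbuch and Mansour [6] for an oblivious adversary. The protocol of [4] detects faulty links by means of a loss threshold. When the cost of a path is the sum of its edge costs, regret of order $\sqrt T$ is known if the cost of every traversed edge is observed [11], and also if only the total is observed [1], [18]. Those results use different feedback, and their benchmarks are additive.

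*b) Stochastic links:* With independent, stationary losses, our problem is the combinatorial cascading bandit of Kveton et al. [14]. Sharper bounds appear in [20], [16], and path-dependent ones in [19]. Variance-dependent bounds for Markov decision processes [23] also apply, and they improve when the best success probability is small. These results compete with the true product of reliabilities, but they do not cover an adversary.

*c) Corrupted environments:* The closest work that combines noise with attacks is corruption-robust reinforcement learning [21], [13]. Its regret is of order $\sqrt T+C$, with factors polynomial in the size of the problem, where $C$ measures corruption over the whole state space. Such bounds are vacuous when $C$ is comparable to $T$, even if the best path is never touched. In particular, they do not imply (1). Corruption has also been studied for cascading bandits that rank items [24], where the reward is a disjunction.

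We know of no earlier guarantee that contains both (1) and the product benchmark. That common strengthening is our claim. We do not claim the square-root rate in either special case as a separate contribution.

*d) Tools that we borrow:* Sampling a route backward from the receiver comes from [6], [5]. Online optimization with a logarithmic barrier comes from [1], [10], [22]. Lemma 6.5 is related to the total-variance argument of reinforcement learning [7] and to second-order corrections in online learning [8]. To our knowledge, the auxiliary flow of Section V and the way its gains cancel their own second-order term are new. The tools for the extensions are credited in Section VII.

## III. Research Challenges

*e) The adversary controls the sample:* An edge is observed only if the packet reaches it. The probability of this event is unknown, changes from step to step, and can be set by an attacker upstream. The sender therefore cannot divide by it, as the usual bandit estimator would require.

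*f) A product is not a linear cost:* Taking logarithms turns reliabilities into lengths, but a single jammed step then has infinite length. Averaging before taking logarithms does not solve this. The adversary can make a link pass the packets of one route and drop those of another, so the link has no single reliability.

*g) The throughput may be small:* If the best path delivers a fraction $\rho$ of the packets, an error of $\sqrt{mT}$ packets exceeds its entire throughput until $T\approx m/\rho^2$. To be competitive after about $m/\rho$ steps, the error must scale with the packets delivered, although almost all of the feedback concerns packets lost.

## IV. Proposed Approach

### A. Solution Outline

The sender keeps a number $\theta(e)$ for each edge, which acts as quoted odds that a packet will cross $e$. A packet in flight is valued at the product of $\theta$ over the rest of its route. Its value rises at each crossing and falls to zero at a drop. We treat each change in value as the payoff of a bet on that edge.

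A bet at the true odds is fair however few packets reach the edge. The probability of reaching it therefore never has to be estimated. Moreover, the sender's own payoffs along a route, together with the packet's initial value, add up to 1 if the packet arrives and to 0 otherwise. A sender who bets almost as well as any fixed bettor must thus deliver many packets.

### B. More details of our approach

*h) Routes and odds form one flow:* Along a path, the products of the remaining reliabilities increase toward the receiver. They form a flow if each edge has a side entrance that supplies the increase. The choice of a path together with its odds then becomes a linear optimization problem over flows.

*i) Paying for the variance:* The optimizer's error involves the squares of the payoffs. We scale each payoff by a factor between $1-\varepsilon$ and 1, depending on the packet's current value, so that payoffs and squares telescope together. A scaled fair bet is still fair. The only cost to the competitor is an $\varepsilon$ fraction of its initial value $\rho$.

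## V. Specification of the algorithm

**The network.** We are given a directed acyclic graph $G=(V,E)$, a sender $s$, a receiver $r$, and a horizon $T\ge2$. Parallel edges are allowed. A *route* is a path from $s$ to $r$, and each of the $m$ edges lies on a route. A general network with a hop limit is brought into this form by the layering of [5]; then $m$ counts the edges of the layered graph.

**The adversary.** In step $t$ the adversary, knowing the entire past, chooses a *plan*. For every route $P$, the plan gives a probability distribution over the outcomes "delivered" and "dropped at $e$", for $e\in P$. The sender chooses a route $P_t$ with fresh random bits and observes an outcome drawn from the distribution for $P_t$. Since a plan may treat each route differently, the adversary in effect sees the current route. The model of [5] is the case in which the plan is a set of failed edges and the packet is dropped at the first one it meets.

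A packet *crosses* the edges before its drop, or all edges of its route if it is delivered. It *reaches* $e$ if it crosses $e$ or is dropped there. We write $\mathrm{reach}_t(e,P)$ and $\mathrm{cross}_t(e,P)$ for the probabilities of these events under the plan. Let $D_t$ indicate delivery in step $t$, and let $D=\sum_tD_t$.

**The auxiliary flow.** Add a dummy edge $e_0$ entering $s$, which every packet is deemed to cross. Form a graph on $V$ and a new origin $o$, with the following $d=2m+1$ *arcs*:

- for each $e=(v,v')\in E$, an arc $e^-$ from $v$ to $v'$ and an arc $e^+$ from $o$ to $v'$;
- an arc $e_0^+$ from $o$ to $s$.

This graph is acyclic, and every arc lies on a path from $o$ to $r$. Let $\mathcal F$ be the set of unit flows from $o$ to $r$. Let $\bar w$ be the average of $d$ unit path flows, one through each arc, and put

$$W=(1-1/T)\,\mathcal F+\bar w/T.$$

Every coordinate of a point of $W$ lies in $[1/(dT),1]$. For $w\in W$, with the convention $w(e_0^-)=0$, define

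$$w(e)=w(e^+)+w(e^-),\qquad \theta(e)=\frac{w(e^-)}{w(e)},\qquad w(v)=\sum_{e\text{ entering }v}w(e).$$

Flow conservation gives $w(r)=1$ and

$$w(v)=\sum_{e\text{ leaving }v}w(e^-)\qquad(v\ne r).\tag{2}$$

**Choosing a route.** Given $w$, start at $r$ and walk backward until $e_0$ has been chosen. At a vertex $v$, choose the entering edge $e$ with probability $w(e)/w(v)$. For a chosen edge $e$, including $e_0$, the *stake* $z(e)$ is the product of $\theta$ over the edges that come after $e$ on the route. For all other edges, $z(e)=0$.

**Gains.** The algorithm has one parameter $\varepsilon\in(0,1]$. Put $c(e)=1-\varepsilon+\varepsilon\,\theta(e)z(e)$, which lies in $[0,1]$. The *gain vector* $g$ is zero except for

$$g(e^+)=\frac{c(e)z(e)}{w(e)}\ \text{ if $e$ was crossed},\qquad g(e^-)=-\frac{c(e)z(e)}{w(e)}\ \text{ if the drop was at $e$}.\tag{3}$$

**The optimizer.** After being fed $g_1,\dots,g_{t-1}$, the optimizer with rate $\eta$ outputs the point $w_t\in W$ that maximizes

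$$F_t(w)=\sum_{\tau<t}\langle w,g_\tau\rangle+\frac1\eta\sum_a\ln w(a).$$

The complete algorithm is shown in Figure 1.

```
η ← ε/2
for t = 1, ..., T
    w_t ← the maximizer of F_t over W
    Draw P_t backward from r using w_t; compute the stakes.
    Send the packet on P_t and observe the outcome.
    Compute g_t by (3) and feed it to the optimizer.
end
```
Fig. 1. Routing algorithm with parameter ε.

The optimizer has the following standard guarantee (cf. [1], [22]), which we prove for completeness. Write

$$\Psi_\eta(w,g)=\sum_a\Big(w(a)g(a)+\eta\,\big(w(a)g(a)\big)^2\Big).$$

*Lemma 5.1:* Suppose the optimizer is fed $g_1,\dots,g_n$, and $\eta|w_t(a)g_t(a)|\le2/3$ for all $t$ and $a$. Then every $u\in W$ satisfies

$$\sum_t\langle u,g_t\rangle\le\sum_t\Psi_\eta(w_t,g_t)+\frac{d\ln(dT)}\eta.$$

*Proof:* Put $x_a=w_{t+1}(a)/w_t(a)$ and $y_a=\eta w_t(a)g_t(a)$. Optimality of $w_t$ gives $\langle\nabla F_t(w_t),w_{t+1}-w_t\rangle\le0$. Hence

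$$F_t(w_{t+1})\le F_t(w_t)-\frac1\eta\sum_a(x_a-1-\ln x_a).$$

Adding $\langle w_{t+1},g_t\rangle$ to both sides yields

$$F_{t+1}(w_{t+1})-F_t(w_t)\le\langle w_t,g_t\rangle+\frac1\eta\sum_a\big((y_a-1)(x_a-1)+\ln x_a\big).$$

Over $x_a>0$, a summand has maximum $-y_a-\ln(1-y_a)$, which is at most $y_a^2$ for $|y_a|\le2/3$. So the right side is at most $\Psi_\eta(w_t,g_t)$. Sum over $t$, and use $F_1(w_1)\le0$, $F_{n+1}(u)\le F_{n+1}(w_{n+1})$ and $u(a)\ge1/(dT)$. ∎

## VI. Analysis

### A. Overview

For an edge $e$ and a number $q\in[0,1]$, define the *shortfall*

$$\kappa_t(e,q)=\max_{P\ni e}\ \max\big\{0,\ q\cdot\mathrm{reach}_t(e,P)-\mathrm{cross}_t(e,P)\big\}.$$

It vanishes when, on every route, $e$ passes at least a fraction $q$ of the packets that reach it. It refers to all routes through $e$, used or not. Some such convention is necessary against an adversary who sees the route: on $m$ parallel edges, it can drop every packet while some edge records at most $T/m$ drops.

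A *rated route* is a route $\pi=(e_1,\dots,e_h)$ together with arbitrary numbers $q_1,\dots,q_h\in[0,1]$. For a rated route, put

$$\rho_i=\prod_{j>i}q_j,\qquad \rho=\rho_0,\qquad k_t=\sum_{i=1}^h\rho_i\,\kappa_t(e_i,q_i),\qquad K=\sum_{t=1}^Tk_t.$$

By telescoping, the probability that $\pi$ itself would deliver the packet in step $t$ is

$$\rho-\sum_i\rho_i\big(q_i\,\mathrm{reach}_t(e_i,\pi)-\mathrm{cross}_t(e_i,\pi)\big)\ \ge\ \rho-k_t.$$

Our benchmark is the right side. It is exact when edges fail independently and the $q_i$ are their reliabilities. Throughout, $M=3d\ln(dT)=O(m\log(mT))$.

***Theorem 6.1:*** *For every $\varepsilon\in(0,1]$, every adversary, and every rated route fixed in advance, the algorithm of Figure 1 satisfies*

$$\mathbf E D\ \ge\ (1-\varepsilon)\rho T-\mathbf E K-\frac M\varepsilon.$$

We first derive the two consequences announced in Section I.

*Corollary 6.2:* In the model of [5], with $\varepsilon=\min\{1,\sqrt{M/T}\}$, every route $\pi$ satisfies

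$$\mathbf E\,BCOST\le\mathbf E\,ACOST(\pi)+2\sqrt{M/T}.$$

*Proof:* Take every $q_i=1$. Then $\kappa_t(e,1)$ is 1 if $e$ fails and its tail can be reached from $s$ along working edges, and is 0 otherwise. So $\rho=1$ and $K\le T\cdot ACOST(\pi)$. Apply the theorem if $M\le T$. Otherwise the claim is trivial. ∎

In the *model with noise and jamming*, each edge $e$ has an unknown reliability $p(e)$. In step $t$ the adversary chooses a set $A_t\subseteq E$ and, for each route, a subset of $A_t$ to jam if that route is used. Each edge then tosses a fresh independent coin with success probability $p(e)$. The packet is dropped at the first edge that is jammed or whose coin fails. Put

$$\rho(\pi)=\prod_{e\in\pi}p(e),\qquad \rho^*=\max_\pi\rho(\pi),\qquad N(\pi)=\sum_t|A_t\cap\pi|.$$

*Corollary 6.3:* In the model with noise and jamming, every route $\pi$ satisfies

$$\mathbf E D\ge(1-\varepsilon)\rho(\pi)T-\rho^*\,\mathbf E N(\pi)-M/\varepsilon.$$

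*Proof:* Take $q_i=p(e_i)$. If $e_i\notin A_t$, its shortfall is zero. If $e_i\in A_t$, let $Q$ be a most reliable path from $s$ to the tail of $e_i$, and let $\rho(Q)$ be its reliability. No route reaches $e_i$ with probability above $\rho(Q)$, so

$$\rho_i\,\kappa_t(e_i,q_i)\le\rho(Q)\,q_i\,\rho_i.$$

The right side is the reliability of the route $Q,e_i,\dots,e_h$, and is therefore at most $\rho^*$. ∎

The charge $\rho^*$ per attack is real. If the network is a single path and one edge is jammed in $N$ steps, the expected throughput is exactly $\rho^*(T-N)$.

To prove the theorem, we bound the optimizer's gain above by the number of deliveries, and the gain of a rated route below, one edge at a time. We write $\mathbf E_t$ for expectation conditioned on the past and on the plan of step $t$. This conditioning fixes $w_t$ and leaves the distribution of $P_t$ as specified in Section V.

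### B. Characterization of the gains

In this subsection and the next we fix a step and write $w,g$ for $w_t,g_t$. The statements hold for any $w\in W$ that is determined by the past.

*Lemma 6.4:* For every $e\in E\cup\{e_0\}$, we have $\mathbf E_t\,z(e)=w(e)$.

*Proof:* For a vertex $v$ on the route, let $z(v)$ be the product of $\theta$ over the edges after $v$. Put $z(v)=0$ off the route. We show that $\mathbf E_tz(v)=w(v)$, by induction in reverse topological order. For $v=r$ both sides are 1.

Suppose the claim holds at $v$, and let $e$ enter $v$. The choice made at $v$ is independent of the part of the route already drawn, so

$$\mathbf E_tz(e)=\mathbf E_tz(v)\cdot w(e)/w(v)=w(e).$$

For $v\ne r$ we have $z(v)=\sum_{e\text{ leaving }v}\theta(e)z(e)$. By induction its expectation is $\sum_{e\text{ leaving }v}w(e^-)$, which is $w(v)$ by (2). ∎

*Lemma 6.5:* For every route and every outcome, $|w(a)g(a)|\le1$ for all $a$, $\sum_a|w(a)g(a)|\le2$, and

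$$\Psi_{\varepsilon/2}(w,g)\le D_t.$$

*Proof:* Let $f_0=e_0,f_1,\dots,f_n$ be the chosen edges, in order. Put $X_{-1}=0$. Put $X_i=z(f_i)$ if $f_i$ was crossed, and $X_i=0$ otherwise. Then $X_n=D_t$. Write $\delta_i=X_i-X_{i-1}$.

If $f_i$ was reached, then $\theta(f_i)z(f_i)=X_{i-1}$; for $i=0$ this holds because $\theta(e_0)=0$. In that case $c(f_i)$ equals

$$c_i:=1-\varepsilon+\varepsilon X_{i-1}.$$

There are three cases.

- If $f_i$ was crossed, then $w(f_i^+)g(f_i^+)=c_i\,(1-\theta(f_i))\,z(f_i)=c_i\delta_i$.
- If the drop was at $f_i$, then $w(f_i^-)g(f_i^-)=-c_i\,\theta(f_i)\,z(f_i)=c_i\delta_i$.
- If $f_i$ was not reached, then its arcs have no gain, and $\delta_i=0$.

So the nonzero numbers $w(a)g(a)$ are exactly the nonzero numbers $c_i\delta_i$. The sequence $X_i$ stays in $[0,1]$, and it is nondecreasing apart from at most one fall to 0, where it remains. This proves the first two claims.

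For the third, let $\varphi(x)=(1-\varepsilon)x+\varepsilon x^2/2$. Since $c_i^2\le1$,

$$c_i\delta_i+\frac\varepsilon2(c_i\delta_i)^2\le(1-\varepsilon+\varepsilon X_{i-1})\,\delta_i+\frac\varepsilon2\delta_i^2=\varphi(X_i)-\varphi(X_{i-1}).$$

Summing over $i$ gives $\Psi_{\varepsilon/2}(w,g)\le\varphi(D_t)\le D_t$. ∎

### C. Local performance guarantee

A bet on an edge at odds $q$ loses, in expectation, no more than the shortfall of that edge.

*Lemma 6.6:* We have $\mathbf E_t\,g(e_0^+)=1-\varepsilon$. For every $e\in E$ and $q\in[0,1]$,

$$\mathbf E_t\big[(1-q)\,g(e^+)+q\,g(e^-)\big]\ge-\kappa_t(e,q).$$

In particular, $\mathbf E_t\,g(e^-)\ge-1$.

*Proof:* Since $c(e_0)=1-\varepsilon$, the first claim follows from Lemma 6.4. By (3),

$$(1-q)g(e^+)+qg(e^-)=\frac{c(e)z(e)}{w(e)}\Big(\mathbf 1[e\text{ crossed}]-q\,\mathbf 1[e\text{ reached}]\Big).$$

Condition further on the route $P_t$, which determines $c(e)$ and $z(e)$. If $e\notin P_t$, then $z(e)=0$. If $e\in P_t$, the last factor has expectation at least $-\kappa_t(e,q)$. As $0\le c(e)\le1$ and $\kappa_t\ge0$, in both cases the conditional expectation is at least $-\kappa_t(e,q)\,z(e)/w(e)$. Now average over $P_t$ using Lemma 6.4. The last claim is the case $q=1$. ∎

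### D. Global performance guarantee

Given a rated route, define $u^*$ to be zero except for

$$u^*(e_0^+)=\rho,\qquad u^*(e_i^+)=(1-q_i)\rho_i,\qquad u^*(e_i^-)=q_i\rho_i\quad(1\le i\le h).\tag{4}$$

For $0\le i\le h$, the flow entering the head of $e_i$ is $\rho_i$. For $i<h$, the flow leaving it is $q_{i+1}\rho_{i+1}=\rho_i$. Since $\rho_h=1$, we have $u^*\in\mathcal F$.

Lemma 6.6 gives $\mathbf E_t\langle u^*,g_t\rangle\ge(1-\varepsilon)\rho-k_t$. It also gives $\mathbf E_t\langle\bar w,g_t\rangle\ge-m$, because only the $m$ arcs $e^-$ can have negative gain. Hence the point $u=(1-1/T)u^*+\bar w/T$ of $W$ satisfies

$$\mathbf E_t\langle u,g_t\rangle\ge(1-\varepsilon)\rho-k_t-d/T.\tag{5}$$

By Lemma 6.5, Lemma 5.1 applies with $\eta=\varepsilon/2$, and on every run

$$\sum_t\langle u,g_t\rangle\le D+\frac{2d\ln(dT)}\varepsilon.\tag{6}$$

Take expectations in (6) and substitute (5). Since $d+2d\ln(dT)/\varepsilon\le M/\varepsilon$, this proves Theorem 6.1. ∎

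*Running time.* Each step maximizes a concave function of $d$ variables subject to $O(m)$ linear constraints. An exact maximizer is not needed. Suppose the route and the gains are computed from a point $\tilde w\in W$ with $|w_t(a)/\tilde w(a)-1|\le1/(3T)$ for all $a$. Lemmas 6.4–6.6 hold for $\tilde w$. By Lemma 6.5, $\eta|w_t(a)g_t(a)|\le2/3$ and $\Psi_\eta(w_t,g_t)\le D_t+O(1/T)$. So the theorem changes by only $O(1)$.

The function $\eta F_t$ is 1-strongly concave on $W$, its coefficients are polynomially bounded in $m$ and $T$, and all coordinates are at least $1/(dT)$. Standard convex programming therefore finds such a $\tilde w$ in time polynomial in $m$ and $\log(T/\varepsilon)$.

## VII. Extensions and Limits

Each of the first three subsections describes a separate variant of the algorithm.

### A. Tuning without knowing the throughput

The best $\varepsilon$ in Theorem 6.1 depends on $\rho$. We remove this dependence by the usual doubling method, applied to deliveries. Fix $\varepsilon_0\in(0,1/2]$. In epoch $j=0,1,\dots$, run a fresh copy of the algorithm, with the same $W$ and with $\varepsilon_j=2^{-j}\varepsilon_0$, until it has delivered $\lceil M/\varepsilon_j^2\rceil$ packets.

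*Theorem 7.1:* For every adversary and every fixed rated route, this variant satisfies

$$\mathbf E D\ge\rho T-(1+2\varepsilon_0)\,\mathbf E K-24\sqrt{M\rho T}-13M/\varepsilon_0.$$

*Proof:* The epoch $j(t)$ of step $t$ is determined by the past, and $1/(1-\varepsilon_j)\le1+2\varepsilon_j\le2$. By (5), the sum $\sum_t\langle u,g_t\rangle/(1-\varepsilon_{j(t)})$ has expectation at least $\rho T-(1+2\varepsilon_0)\mathbf EK-2d$.

Let $J$ be the last epoch begun, and let $D^{(j)}\le2M/\varepsilon_j^2$ count the deliveries in epoch $j$. Inequality (6) holds within each epoch, so the same sum is at most

$$\sum_{j\le J}(1+2\varepsilon_j)\Big(D^{(j)}+\frac M{\varepsilon_j}\Big)\le D+\sum_{j\le J}\frac{6M}{\varepsilon_j}\le D+\frac{12M}{\varepsilon_J}.$$

If $J\ge1$, then $D\ge M/(2\varepsilon_J)^2$. So in all cases $12M/\varepsilon_J\le24\sqrt{MD}+12M/\varepsilon_0$. We may assume $\mathbf ED\le\rho T$, since otherwise the claim is immediate. Then $\mathbf E\sqrt{MD}\le\sqrt{M\rho T}$, and $2d\le M/\varepsilon_0$ completes the proof. ∎

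### B. Choosing the benchmark in hindsight

*Theorem 7.2:* Let $\varepsilon,\delta\in(0,1)$ and $L=\ln(dT/\delta)$. There is a variant of the algorithm for which, against every adversary, with probability at least $1-\delta$, all rated routes simultaneously satisfy

$$D\ge(1-\varepsilon)\rho T-K-O(mL^3/\varepsilon).$$

We compensate for the fluctuations of an edge whenever its weight becomes small. The idea is that of Lee et al. [15]; a related amortized bonus appears in [13].

*Proof:* Run the algorithm with $\beta=\varepsilon/(6L)$ in place of $\varepsilon$, so that $\eta=\beta/2$. Put $J=\lceil\log_2(dT)\rceil$ and $\Lambda=\ln(d(J+1)/\delta)=O(L)$. Keep a counter $B(e)$, initially zero, for each $e\in E\cup\{e_0\}$. Before each step, as long as some $e$ has $B(e)<2\Lambda/(\beta w(e))$ for the current $w$, do the following:

1. Feed the optimizer a *bonus* vector, equal to $1/(\beta w(e))$ on the arcs of $e$ and zero elsewhere.
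2. Add $1/(\beta w(e))$ to $B(e)$, and then recompute $w$.

*Cost of the bonuses.* A bonus satisfies the hypothesis of Lemma 5.1 and has $\Psi_\eta\le3/(2\beta)$. The first bonus for $e$ makes $B(e)\ge1/\beta$. Each later one multiplies $B(e)$ by at least $1+1/(2\Lambda)$. Also, $B(e)$ never exceeds $(2\Lambda+1)dT/\beta$. So each edge receives $O(L^2)$ bonuses. Let $\Gamma$ be the sum of all vectors fed, bonuses included. Lemmas 5.1 and 6.5 give

$$\langle u,\Gamma\rangle\le D+O(mL^2/\beta)\qquad\text{for all }u\in W.\tag{7}$$

*Concentration.* If $Y_t\in[0,1]$ is determined by the end of step $t$, then $\mathbf E_te^{\pm\beta Y_t}\le\exp\big((\pm\beta+\beta^2)\mathbf E_tY_t\big)$. By Markov's inequality for the resulting supermartingales, each of

$$\sum_tY_t\ge(1-\beta)\sum_t\mathbf E_tY_t-\frac\Lambda\beta,\qquad \sum_tY_t\le(1+\beta)\sum_t\mathbf E_tY_t+\frac\Lambda\beta$$

fails with probability at most $e^{-\Lambda}$. For each arc $a$ of an edge $e$ and each $j=0,\dots,J$, take

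$$Y_t=2^{-j}\,|g_t(a)|\cdot\mathbf 1[1/w_t(e)\le2^j].$$

Use the first inequality if $a=e^+$, and the second if $a=e^-$. With probability at least $1-\delta$, all $d(J+1)$ inequalities hold. Assume that they do.

For each $e$, choose the least $j$ with $2^j\ge\max_t1/w_t(e)$. The bonus rule ensures that $2^j\Lambda/\beta\le B(e)$ at the end. Therefore

$$\Gamma(e^+)\ge(1-\beta)\sum_t\mathbf E_tg_t(e^+),\qquad\Gamma(e^-)\ge(1+\beta)\sum_t\mathbf E_tg_t(e^-).\tag{8}$$

*Lowering the odds.* Take any rated route, and put

$$n_i=(1-\beta)q_i+(1+\beta)(1-q_i),\qquad q_i'=\frac{(1-\beta)q_i}{n_i},\qquad\lambda_i=\frac{1-\beta^2}{n_i}\le1+\beta.$$

Then $(1-\beta)(1-q_i')=\lambda_i(1-q_i)$ and $(1+\beta)q_i'=\lambda_iq_i$. By (8) and Lemma 6.6,

$$(1-q_i')\,\Gamma(e_i^+)+q_i'\,\Gamma(e_i^-)\ge-(1+\beta)\sum_t\kappa_t(e_i,q_i).$$

Since $\beta\le1/6$, we have $1\le n_i/(1-\beta)\le e^{3\beta(1-q_i)}$. It follows that $q_i^{1+3\beta}\le q_i'\le q_i$.

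Define $u^*$ by (4) with the ratings $q_i'$, and let $u=(1-1/T)u^*+\bar w/T$. By (8) and Lemma 6.6, $\Gamma(e_0^+)\ge(1-\beta)^2T$ and $\langle\bar w,\Gamma\rangle\ge-2mT$. Hence

$$\langle u,\Gamma\rangle\ge(1-\beta)^2\rho^{1+3\beta}T-(1+\beta)K-d.$$

Combine this with (7), divide by $1+\beta$, and use $D\ge0$:

$$D\ge(1-3\beta)\rho^{1+3\beta}T-K-O(mL^2/\beta).$$

If $\rho\ge1/T$, then $(1-3\beta)\rho^{3\beta}\ge1-3\beta-3\beta\ln T\ge1-\varepsilon$. If $\rho<1/T$, the theorem is trivial. ∎

### C. Changing networks

When nodes move, both the best route and its reliabilities change. For an interval $I$ of steps, write $D_I=\sum_{t\in I}D_t$ and $K_I=\sum_{t\in I}k_t$.

*Theorem 7.3:* Given $\varepsilon,\bar\rho\in(0,1]$, there is a variant of the algorithm with the following property. For every adversary, every fixed interval $I\subseteq\{1,\dots,T\}$, and every fixed rated route with $\rho\le\bar\rho$,

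$$\mathbf E D_I\ge(\rho-\varepsilon\bar\rho)\,|I|-\mathbf E K_I-O\big(m\log^3(mT)/\varepsilon\big).$$

The choice $\bar\rho=1$ is always allowed. The construction combines dyadic restarts [9], a master algorithm with bonuses [2], [17], and exponential weights with a lower bound on each weight [12].

*Proof:* We may assume $\varepsilon\ge1/T$, since otherwise the claim is trivial. Let $J=\lfloor\log_2T\rfloor+1$ and $\alpha=\varepsilon/(2J)$. Keep $J$ optimizers, each with rate $\eta=\alpha/2$. Optimizer $j\in\{0,\dots,J-1\}$ is restarted every $2^j$ steps, and we call its periods *blocks*.

A master keeps a distribution $\mu_t$ on the optimizers, initially uniform, with every $\mu_t(j)\ge\alpha$. In step $t$ it draws $j_t$ from $\mu_t$, and the route is drawn from the flow of optimizer $j_t$. The vector (3) is computed with $\alpha/\mu_t(j_t)$ in place of $\varepsilon$, divided by $\mu_t(j_t)$, and fed to that optimizer. The others are fed zero. The master then sets

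$$h_t(j)=\frac{\mathbf 1[j=j_t]\,D_t+\alpha\bar\rho}{\mu_t(j)}.$$

To obtain $\mu_{t+1}$, it normalizes the weights $\mu_t(j)e^{\eta h_t(j)}$ and projects them, in relative entropy, onto the distributions whose entries are all at least $\alpha$.

Fix a block $B$ of optimizer $j$. By Lemma 6.5, the vector fed to $j$ in step $t$ satisfies the hypothesis of Lemma 5.1 and has $\Psi_\eta\le\mathbf 1[j=j_t]D_t/\mu_t(j)$. Division by $\mu_t(j)$ cancels the probability of selecting $j$, so this vector also satisfies (5), with $\alpha/\mu_t(j)$ in place of $\varepsilon$. Since $\rho\le\bar\rho$, Lemma 5.1 gives

$$\mathbf E\sum_{t\in B}h_t(j)\ge\rho|B|-\mathbf EK_B-M/\alpha.\tag{9}$$

Next, $\mu_t(i)h_t(i)\le2$ for every $i$, so $\eta h_t(i)\le1$. Let $\nu$ be any distribution whose entries are all at least $\alpha$. Projection does not increase the relative entropy from $\nu$, and $e^x\le1+x+x^2$ on $[0,1]$. Thus

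$$\mathrm{KL}(\nu\|\mu_{t+1})\le\mathrm{KL}(\nu\|\mu_t)-\eta\langle\nu-\mu_t,h_t\rangle+2\eta^2\sum_ih_t(i).$$

Take $\nu(i)=\alpha+(1-J\alpha)\mathbf 1[i=j]$. Because $2\eta=\alpha$, the uniform part of $\nu$ cancels the last term. We also have $\langle\mu_t,h_t\rangle=D_t+J\alpha\bar\rho$ and $0\le\mathrm{KL}(\nu\|\mu_t)\le\ln(1/\alpha)$. Summing over $B$ and using $J\alpha=\varepsilon/2$ gives

$$\Big(1-\frac\varepsilon2\Big)\sum_{t\in B}h_t(j)\le D_B+\frac\varepsilon2\,\bar\rho\,|B|+\frac{2\ln(1/\alpha)}\alpha.$$

Together with (9), this yields

$$\mathbf ED_B\ge(\rho-\varepsilon\bar\rho)|B|-\mathbf EK_B-\frac{M+2\ln(1/\alpha)}\alpha.$$

Every interval is a disjoint union of at most $2J$ blocks. Adding their bounds proves the theorem. ∎

### D. Lower bounds

Under independent losses, Theorem 7.1 with $\varepsilon_0=1/2$ gives $\rho^*T-\mathbf ED=O(\sqrt{m\rho^*T\log(mT)})$. (If $\rho^*T<M$, this follows from $D\ge0$.) The standard bandit argument [3] shows that, for general networks, only the logarithm could be improved.

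*Proposition 7.4:* Let $m\ge2$, $0<\rho\le1/2$ and $T\ge m/\rho$. For every algorithm on $m$ parallel edges, there are independent losses with $\rho^*=\rho$ for which $\mathbf ED\le\rho T-\frac3{64}\sqrt{m\rho T}$.

*Proof:* Let $\gamma=\frac18\sqrt{m\rho/T}$, so that $\gamma\le\rho/8$. When all reliabilities are $\rho-\gamma$, some edge is used at most $T/m$ times in expectation. Raise its reliability to $\rho$. The relative entropy of the first run with respect to the second is at most $(T/m)\cdot2\gamma^2/\rho=1/32$. By Pinsker's inequality, in the second run that edge is used at most $T/m+T/8\le5T/8$ times in expectation. Every other use loses $\gamma$. ∎

It is natural to ask whether $\rho^*$ in Corollary 6.3 can be replaced by $\rho(\pi)$. This is impossible with a polynomial convergence time, even against an oblivious adversary who does not see the route.

*Proposition 7.5:* For all $n\ge1$ and $b\ge2$ there is a network with $bn+1$ edges with the following property. For every algorithm and every $T\le b^n/2$, some instance of the model with noise and jamming has a route $\pi$ with

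$$\rho(\pi)\big(T-\mathbf EN(\pi)\big)=4^{-n}T,\qquad\text{while}\qquad\mathbf ED\le\tfrac12\,4^{-n}T.$$

*Proof:* Take $n$ bundles of $b$ parallel edges in series, followed by one final edge. Choose $\pi$ uniformly at random. Its edges in the bundles have reliability $1/2$, and all other edges have reliability 1. In each step the adversary draws $n$ fair bits. If bit $i$ is 0, it jams all edges of bundle $i$ that are not on $\pi$. It jams the final edge unless all bits are 0.

We have $\rho(\pi)=2^{-n}$ and $\mathbf EN(\pi)=(1-2^{-n})T$, and $\pi$ delivers with probability $4^{-n}$. Any other route crosses each bundle independently with probability $1/2$. If it reaches the final edge, then some bit is 1, and the packet is dropped there. So such a route delivers nothing, and its outcome has a distribution that does not depend on $\pi$.

Until it first tries $\pi$, the algorithm therefore behaves as in a run that is independent of $\pi$. That run tries at most $T$ of the $b^n$ routes. Hence $\Pr(P_t=\pi)\le T/b^n\le1/2$ for every $t$. The bound on $\mathbf ED$ holds on average over $\pi$, and so for some $\pi$. ∎

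Given $\sigma\in(0,1]$, choose an even $b$ with $b^\sigma\ge8$, and let $T=b^n/2$. The gap in Proposition 7.5 is then at least $2^{n-2}T^{1-\sigma}$. This rules out every error bound of the form $\mathrm{poly}(m)\,T^{1-\sigma}$ for that benchmark.

## Conclusion

With the acknowledgements assumed in [5], the additive benchmark can be replaced by a product of reliabilities, less a charge for the shortfalls of the comparison path's own edges. One algorithm then handles arbitrary failures, independent noise, and their combination.

Three questions remain. We do not know whether the logarithm in Theorem 6.1 is necessary, or whether Theorem 7.3 holds with $\rho$ in place of the given bound $\bar\rho$. It would also be useful to replace the convex program solved at each step by a local update. We have not tested the algorithm experimentally.
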